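\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{microtype}

\newcommand{\ES}{\textsc{ExpSpace}}
\newcommand{\NE}{\textsc{NExpTime}}
\newcommand{\coNE}{\textsc{coNExpTime}}
\newcommand{\NEE}{\textsc{2NExpTime}}
\newcommand{\coNEE}{\textsc{co2NExpTime}}
\newcommand{\tin}{t_{\mathit{in}}}
\newcommand{\tout}{t_{\mathit{out}}}
\newcommand{\tend}{t_{\mathit{end}}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\seed}{\mathit{seed}}
\newcommand{\secret}{\mathit{secret}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf Secret Protection Along Token Lineages in Labeled Petri Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
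The secret protection problem asks for a cheapest set of events to protect so that no secret is reached without enough security checks. In labeled Petri nets, checks have been counted over the whole firing sequence, which lets concurrent sessions pool their credentials. The decision problem is then \ES-complete, whether all occurrences of protected events count (the Parikh variant) or only distinct events do (the indicator variant). We require instead that the checks lie on one causal chain leading to the token in the secret place. We show that the Parikh variant remains \ES-complete, even with numbers in binary, whereas the indicator variant becomes \coNEE-complete, even with unit clearances and uniquely labeled transitions. In particular, the latter has no exponential-time algorithm.
\end{abstract}

\section{Introduction}
A system that guards its data by several authentication factors expects one and the same session to present them. A session that has only given a password and a parallel session that has only given a one-time code should not gain access simply by joining forces.

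Requirements on the number of security checks are formalized by the \emph{secret protection problem} (SPP) of Matsui and Cai~\cite{MatsuiC19} and Ma and Cai~\cite{MaC22}. Protecting an event has a cost, executing a protected event earns clearance, and every secret demands a certain clearance. For automata, the decision problem is NP-complete if every occurrence of a protected event earns clearance (the \emph{Parikh} variant). It is $\Sigma_2^P$-complete if only the first occurrence does (the \emph{indicator} variant), which models multi-factor authentication~\cite{MV}.

Haar, Masopust, and Ve\v{c}e\v{r}a~\cite{HMV} carried the problem over to labeled Petri nets, whose tokens stand for concurrent instances of a user. They proved that both variants are \ES-complete. Their definition credits a token with every check in the firing sequence, no matter which instance passed it. The two sessions above are therefore admitted.

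In this paper, we ask what happens if checks passed in parallel cannot be added up. A \emph{lineage} of a token is a chain of firings that ends with the production of the token, in which each firing consumes a token produced by the previous one. We require every token in a secret place to have at least one lineage with sufficient clearance, and we call the resulting problem \emph{lineage SPP} (LSPP). On automata, LSPP and SPP coincide. On Petri nets, we show that the decision version of LSPP is
\begin{enumerate}
\item \ES-complete in the Parikh variant, and
\item \coNEE-complete in the indicator variant, even if all clearances equal one and no two transitions share a label.
\end{enumerate}
Thus, unless $\ES=\NEE$, the way of counting affects the complexity, although it does not in~\cite{HMV}. We also show that the indicator variant drops to \ES{} if the security requirements are bounded by a constant, and that it is \coNE-complete for acyclic nets.

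Lineages are paths in the processes of Goltz and Reisig~\cite{GR}. They are related to the data flows of Finkbeiner et al.~\cite{FGHO}, who verify temporal properties of all flows in safe nets. There, it suffices to follow one flow per property. Here, the nets may be unbounded, and a violation constrains all lineages of a token at once.

One can record the relevant history of a token in a color. However, the general bounds on covering sequences are doubly exponential in the number of places~\cite{Rackoff,KMSSW} or in the geometric dimension~\cite{CGOSZ}. After colors are expanded into places, they give only doubly exponential space for the Parikh variant and triply exponential space for the indicator variant. For succinctly described nets in general, an exponential loss is unavoidable~\cite{BMTZ}. Our upper bounds rest on a refinement of Rackoff's argument: if colors are partially ordered and can only grow, and lower colors can always replace higher ones, then the number of colors enters the base of the bound but not its exponent. Our lower bound for the indicator variant shows that the lineages of a single token can store a string of exponential length, and that one security requirement can compare doubly exponentially many such strings.

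\section{Preliminaries}
We write $\mathbb N$ for the non-negative integers and $|w|_a$ for the number of occurrences of an event $a$ in a string $w$. The classes \ES, \NE, and \NEE{} consist of the problems decidable in space $2^{p(n)}$, nondeterministic time $2^{p(n)}$, and nondeterministic time $2^{2^{p(n)}}$, respectively, for a polynomial $p$. The prefix \textsc{co} denotes complements. Numbers are encoded in binary, and reductions run in polynomial time.

\subsection{Labeled Petri nets}
A \emph{labeled Petri net} $\mathcal N=(P,T,\mathcal F,\Sigma,\lambda)$ has finite sets $P$ of places and $T$ of transitions, arc weights $\mathcal F\colon (P\times T)\cup(T\times P)\to\mathbb N$, and a labeling $\lambda\colon T\to\Sigma$. Firing $t$ removes $\mathcal F(p,t)$ tokens from each place $p$, which must be present, and adds $\mathcal F(t,p)$ tokens; see~\cite{Mur89}. Every net comes with an initial marking. Throughout, $m=|P|$, and $V\ge1$ is a bound on the arc weights. We write markings as formal sums of places, and $X\to Y$ for a transition that consumes $X$ and produces $Y$.

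\subsection{Lineages}
A \emph{run} is a finite firing sequence from the initial marking in which tokens are told apart: each firing, called a \emph{step}, consumes specified tokens and produces new ones. A \emph{lineage} of a token $b$ is either the empty sequence or a sequence of steps $e_1\cdots e_r$ such that each $e_{i+1}$ consumes a token produced by $e_i$, and $e_r$ produces $b$.

A run is \emph{trimmed} for $b$ if every step lies on a lineage of $b$. Deleting all other steps from a run gives a trimmed run in which $b$ has the same lineages. In a trimmed run, every lineage of every token is a prefix of a lineage of $b$.

\section{Lineage Secret Protection Problem}
An instance consists of the same data as in~\cite{HMV}: a labeled Petri net with an initial marking, a set $\Sigma_p\subseteq\Sigma$ of \emph{protectable} events, a \emph{clearance function} $\gamma\colon\Sigma_p\to\mathbb N$, a non-negative rational \emph{cost} for each protectable event, and a \emph{security requirement} $\ell\colon P\to\mathbb N$. Places with $\ell(p)>0$ are \emph{secret} and initially empty.

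Each $a\in\Sigma_p$ is counted either by the \emph{Parikh function} $\chi_a(w)=|w|_a$ or by the \emph{indicator function} $\chi_a(w)=\min(1,|w|_a)$. We write $\chi$ for the family of these functions. A \emph{policy} is a set $\mathcal P\subseteq\Sigma_p$, and its cost is the total cost of its events. Under $\mathcal P$, a sequence of steps labeled by the string $w$ has \emph{clearance}
\[
\sum_{a\in\mathcal P}\gamma(a)\cdot\chi_a(w)\,.
\]
In~\cite{HMV}, a policy is \emph{valid} if every firing sequence that marks a place $p$ has clearance at least $\ell(p)$. We call it \emph{lineage-valid} if, in every run, every token in a place $p$ has a lineage of clearance at least $\ell(p)$. A token that violates this condition is an \emph{intruder}, and a run with an intruder is an \emph{attack}.

Lineage-validity implies validity, and it is preserved when events are added to the policy. To see that the two notions differ, take one token in $p_0$, the transitions
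\[
p_0\to p_1+p_2,\quad p_1\xrightarrow{a}p_3,\quad p_2\xrightarrow{b}p_4,\quad p_3+p_4\to p_5,
\]
unit clearances, and the only secret $p_5$ with $\ell(p_5)=2$. The policy $\{a,b\}$ is valid, but no lineage contains both $a$ and $b$.

\begin{definition}[$\chi$-LSPP and BC-$\chi$-LSPP]
The problem $\chi$-LSPP is to find a lineage-valid policy of least cost, or to report that none exists. Its \emph{budget-constrained} version BC-$\chi$-LSPP asks whether some lineage-valid policy costs at most a given $W\in\mathbb N$.
\end{definition}

We write Parikh or Indicator in place of $\chi$ if all events are counted in the same way. As in~\cite{HMV}, the suffix U denotes the \emph{uniform} case, in which $\gamma(a)=1$ for all $a\in\Sigma_p$.

\section{Parikh-LSPP}
In this section, we show that Parikh-LSPP is solvable in exponential space. We state the two lemmata generally enough to reuse them for the indicator variant.

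A \emph{leveled net} is a Petri net together with a finite partially ordered set $D$ of \emph{levels}, having a least element $\bot$, and with a partial function $h_t\colon D\to D$ for every transition $t$, satisfying $d\le h_t(d)$ wherever defined. In a \emph{leveled run}, the initial tokens have level $\bot$. A step that fires $t$ chooses some $d$ in the domain of $h_t$, consumes only tokens of levels at most $d$, and produces tokens of level $h_t(d)$. We call $h_t(d)$ the level of the step.

The next proof uses Rackoff's idea~\cite{Rackoff} that a place with very many tokens can be ignored. The additional point is that such a place can be ignored on all higher levels at once.

\begin{lemma}\label{short}
If a leveled run ends with a token in a place $p^*$, then so does a leveled run with fewer than $(3V|D|)^{(m+1)!}$ steps.
\end{lemma}
\begin{proof}
Let $U_0=0$ and, for $r=1,\dots,m$, let
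\[
B_r=VU_{r-1}+1,\qquad U_r=U_{r-1}+|D|\,(B_r^{\,r}+1)\,.
\]
Then $U_r+1\le\bigl(3V|D|(U_{r-1}+1)\bigr)^r$, and induction gives $U_r+1\le(3V|D|)^{(r+1)!-1}$. We shorten the given run to at most $U_m$ steps.

\textbf{Step 1 (sorting).} A step of level $d$ consumes only tokens of levels at most $d$. We may therefore sort the steps along a linear extension of $D$, keeping the order within each level. The run now consists of one, possibly empty, \emph{block} for each $d\in D$. \emph{Position} $(d,j)$ is the moment after $j$ steps of block $d$. The \emph{pool} $(p,d)$ is the set of tokens of level $d$ in $p$, and $x_{d,j}(p)$ is its size at position $(d,j)$.

\textbf{Step 2 (stocks).} We define sets $\Omega_{d,j}\subseteq P$ block by block, writing $\Omega_d$ for the last set of block $d$. Let $\Omega_{d,-1}=\bigcup_{c<d}\Omega_c$. For $j\ge0$, let $r=m-|\Omega_{d,j-1}|$, and obtain $\Omega_{d,j}$ from $\Omega_{d,j-1}$ by adding every place $p\notin\Omega_{d,j-1}$ with $x_{d,j}(p)\ge B_r$. For each added $p$, we call the pool $(p,d)$ a \emph{stock}, \emph{opened} at $(d,j)$ with \emph{threshold} $B_r$. By construction, every $p\in\Omega_{d,j}$ has a stock $(p,c)$ with $c\le d$ that is opened no later than $(d,j)$.

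\textbf{Step 3 (cutting).} The \emph{state} of position $(d,j)$ consists of $\Omega_{d,j}$ and the values $x_{d,j}(p)$ for $p\notin\Omega_{d,j}$. Its \emph{rank} is $m-|\Omega_{d,j}|$, and the rank of a step is that of the position where it starts. Each block is a walk through states. We erase cycles from this walk until no state repeats. The first and last states are unchanged, and all steps that enlarge $\Omega_{d,j}$ are kept.

Within a block, the positions of rank $r\ge1$ have the same set $\Omega_{d,j}$. At all of them but the first, the $r$ recorded values are below $B_r$. Hence the block keeps at most $B_r^{\,r}+1$ steps of rank $r$. It keeps no step of rank zero, because there is only one state of that rank. Altogether, at most $U_r$ kept steps have rank at most $r$.

\textbf{Step 4 (replaying).} Suppose that a kept step starting at $(d,j)$ originally took a token from the pool $(p,c)$. If $c<d$ and $p\in\Omega_c$, or if $c=d$ and $p\in\Omega_{d,j}$, we \emph{redirect} this request to an already opened stock $(p,c')$ with $c'\le c$. Otherwise, the request still goes to $(p,c)$. No consumed level increases, so the step can produce tokens of level $d$ as before.

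It remains to check that every pool $(p,c)$ can serve its requests. Steps add to it only in block $c$, and none takes from it before that block. There are three cases.
\begin{enumerate}
\item If $p\notin\Omega_c$, no request is redirected to or from the pool. During block $c$, its size is part of the state. Hence it has its original size before each kept step of the block and at the end of the block. Afterwards, it receives a subset of its original requests. It serves all of them and ends at least as large as in the original run.
\item If the pool is a stock opened at $(c,i)$ with threshold $B_r$, the same argument applies up to the opening, when it holds at least $B_r$ tokens. Every later request comes from a step that starts at $(c,j)$ with $j\ge i$ or lies in a block $d>c$. Such steps have rank at most $r-1$. They make at most $VU_{r-1}<B_r$ requests to the pool, which thus never becomes empty.
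\item Otherwise, $p\in\Omega_{c,-1}$, and the pool receives no request.
\end{enumerate}
The kept steps therefore form a leveled run. The original run ends with a token in some pool $(p^*,c)$. If $p^*\notin\Omega_c$, then so does the new run, by the first case. If $p^*\in\Omega_c$, then $p^*$ has a stock, which ends nonempty by the second case.
\end{proof}

We next describe attacks by levels.

\begin{lemma}\label{levels}
Let $\mathcal P$ be a policy with $k$ indicator events and any number of Parikh events, and let $\ell(p)=L\ge1$. The net can be equipped with a set $D$ of levels, where
\[
|D|\le\min\bigl\{(L+1)^{2^k},\ 2^{L(k+1)^L}\bigr\},
\]
so that a leveled run marks $p$ if and only if some attack has an intruder in $p$. Levels have representations of exponential size, on which the order and the functions $h_t$ are computable in exponential time.
\end{lemma}
\begin{proof}
We may drop events of clearance zero from $\mathcal P$. The \emph{summary} of a sequence of steps is the pair $(A,x)$, where $A$ is the set of protected indicator events in it and $x$ is the clearance earned by its Parikh events. Its clearance is $x+\sum_{a\in A}\gamma(a)$. We order such pairs componentwise. Appending an event $a$ changes a summary $s$ to a summary $s\cdot a\ge s$, and the map $s\mapsto s\cdot a$ is monotone.

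Let $S$ be the set of pairs of clearance below $L$. Let $D$ consist of the nonempty downward-closed subsets of $S$, ordered by inclusion, with $\bot=\{(\emptyset,0)\}$. Let $h_t(d)$ be the downward closure of $\{s\cdot\lambda(t)\mid s\in d\}$, defined only if it is contained in $S$. A level is determined by the largest $x$, if any, that it pairs with each $A$. This gives the first bound and the representation. The second bound follows from $|S|\le L(k+1)^L$.

In a leveled run, the level of a token contains the summaries of all its lineages, by induction on the run. A token in $p$ is thus an intruder.

Conversely, take an attack trimmed for an intruder in $p$. Give each token the downward closure of the summaries of its lineages. These lineages are prefixes of lineages of the intruder, so the closure belongs to $D$. For a step firing $t$, let $d$ be the union of $\bot$ and the levels of the consumed tokens. The step produces at least one token, and by monotonicity its tokens have level $h_t(d)$. Hence the attack is a leveled run.
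\end{proof}

\begin{theorem}\label{parikh}
Parikh-LSPP is solvable in exponential space. BC-Parikh-LSPP and BC-Parikh-LSPP-U are \ES-complete.
\end{theorem}
\begin{proof}
Fix a policy and a secret place. Lemma~\ref{levels} with $k=0$ gives exponentially many levels, so the bound of Lemma~\ref{short} is doubly exponential. We guess a leveled run within this bound step by step, storing only a step counter and the sizes of the $m|D|$ pools. This takes exponential space, and Savitch's theorem~\cite{Savitch} makes the test deterministic. We repeat it for all policies and secret places and keep a cheapest policy that admits no attack.

As in~\cite{HMV}, hardness comes from coverability~\cite{Lipton}. If no event is protectable and $p$ is the only secret place, with $\ell(p)=1$, then the empty policy is lineage-valid exactly if $p$ cannot be marked.
\end{proof}

\section{Indicator-LSPP}
For indicator events, Lemma~\ref{levels} uses doubly exponentially many levels. Short attacks still exist, but their pools no longer fit into exponential space.

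\begin{theorem}\label{upper}
BC-Indicator-LSPP belongs to \coNEE.
\end{theorem}
\begin{proof}
For doubly exponential $|D|$, the number $(3V|D|)^{(m+1)!}$ is still doubly exponential. An instance is negative if and only if each of the at most exponentially many policies within the budget admits an attack. For each of them, we guess a secret place and a leveled run of at most this length that marks it, and we verify the run in doubly exponential time.
\end{proof}

The matching lower bound uses two known results. The first is the counting net of Mayr and Meyer~\cite[Lemmata~6 and~8]{MM}. We follow the formulation of Blondin et al.~\cite[Lemma~3.9]{BMO}, from whom we also take the idea of using one copy to produce tokens and another to count them.

\begin{lemma}[\cite{MM}]\label{mm}
Given $n$, one can construct in time polynomial in $n$ a Petri net with places $p_s,p_c,p_f,p_b$ in which the markings
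\[
M_s=p_s+p_c\quad\text{and}\quad M_f=p_f+p_c+2^{2^n}p_b
\]
are reachable from each other. Among the markings reachable from them, only $M_s$ marks $p_s$ and only $M_f$ marks $p_f$.
\end{lemma}

The second result concerns tilings. Let $\Theta$ be a finite set of tiles, and let $R_1,R_2\subseteq\Theta^2$. Put $\delta_1=(1,0)$ and $\delta_2=(0,1)$. An \emph{$E$-tiling} for a string $\theta_0\cdots\theta_{n-1}$ over $\Theta$ is a map $\tau\colon\mathbb Z_E^2\to\Theta$ such that $\tau(i,0)=\theta_i$ for $i<n$ and $(\tau(v),\tau(v+\delta_r))\in R_r$ for all $v$ and $r=1,2$. For suitable fixed $(\Theta,R_1,R_2)$, deciding whether a given string has an $E$-tiling is \NEE-hard if $E=2^{2^n}$, and \NE-hard if $E=2^n$; this is~\cite[Theorem~6.1.2]{BGG} with the usual padding.

\begin{theorem}\label{lower}
BC-Indicator-LSPP and BC-Indicator-LSPP-U are \coNEE-complete.
\end{theorem}
\begin{proof}
By Theorem~\ref{upper}, it suffices to prove hardness of the uniform problem. Given $\theta_0\cdots\theta_{n-1}$, let $E=2^{2^n}$ and $N=E^2=2^{2^{n+1}}$. We construct a net in which the policy $\Sigma_p$ admits an attack if and only if an $E$-tiling exists. Intuitively, the attacker writes $N$ cells of a tiling into the lineages of $N$ tokens, pairs every cell with its neighbors, and then repeats the contents of each pair to an automaton. A wrongly repeated bit creates a lineage containing all protected events.

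\textbf{Step 1 (cells).} A \emph{cell} is a triple $(x,y,\theta)\in\mathbb Z_E^2\times\Theta$. We encode it by $2^n$ binary blocks whose common length is a fixed power of two. The $j$th block holds the $j$th least significant bits of $x$ and $y$ and a code of $\theta$. The encoding has length $2^g$, where $g=n+O(1)$.

For $r=1,2$, let $\mathcal A_r$ be a nondeterministic automaton over $\{0,1\}^2$ that accepts a pair of strings of length $2^g$ if and only if they encode cells $(x,y,\theta)$ and $(x',y',\theta')$ such that
\begin{itemize}
\item $(x',y')=(x,y)+\delta_r$ and $(\theta,\theta')\in R_r$, and
\item $\theta=\theta_x$ in the case that $y=0$ and $x<n$.
\end{itemize}
Polynomially many states suffice. The automaton remembers the current blocks, the two tiles, a carry, the first $\lceil\log_2 n\rceil$ bits of $x$, and whether any other bit of $x$ or $y$ was nonzero. We assume that $\mathcal A_r$ has one initial state $\iota_r$ and one final state $f_r$, and that the two automata have no common state.

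\textbf{Step 2 (the net).} The protectable events are $a_i^0$ and $a_i^1$ for $0\le i\le g+1$. Let $H=2(g+2)$ be their number. On the right-hand side of a transition, $[u]\,p$ means that a token is sent to $p$ through a private chain of transitions labeled by the successive events of $u$. These transitions, called \emph{gates}, each consume one token and produce one token. All other transitions have distinct unprotectable labels.

Take two copies $G$ and $G'$ of the net of Lemma~\ref{mm} for $n+1$, with primes on the places of $G'$. The initial marking is $p_s+p_c+p_f'+p_c'$. We add the transitions
\begin{align*}
\tin&\colon\ p_f+p_b\to p_f+2^g\seed,\\
\tout&\colon\ 2^{g+2}\ok\to p_b',\\
\tend&\colon\ p_s'\to\secret.
\end{align*}
Between $\tin$ and $\tout$ lies the following acyclic net, the \emph{core}:
\begin{align}
\seed&\to[a_0^\beta]\,w_0,\label{w1}\\
w_{i-1}&\to[a_i^\beta]\,u_i^\beta,\label{w2}\\
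u_i^0+u_i^1&\to w_i,\label{w3}\\
w_g&\to\textstyle\sum_{r=1}^{2}\bigl([a_{g+1}^0]\,v_r^0+[a_{g+1}^1]\,v_r^1\bigr),\label{p1}\\
v_r^0+v_r^1&\to\langle g,\iota_r,f_r\rangle,\label{p2}\\
\langle i,q,q''\rangle&\to[a_i^1]\langle i{-}1,q,q'\rangle+[a_i^0]\langle i{-}1,q',q''\rangle,\label{t1}\\
\langle0,q,q'\rangle&\to[a_{g+1}^1a_0^{\alpha_0}]\,\ok+[a_{g+1}^0a_0^{\alpha_1}]\,\ok.\label{t2}
\end{align}
Here $1\le i\le g$, $\beta\in\{0,1\}$, and $r\in\{1,2\}$. There is a transition~\eqref{t1} for all states $q,q',q''$ of the same automaton, and a transition~\eqref{t2} for each move of an automaton from $q$ to $q'$ on a letter $(\alpha_0,\alpha_1)$.

The only secret place is $\secret$, with $\ell(\secret)=H$. All clearances and costs equal one, and $W=|\Sigma_p|$. The construction takes polynomial time, and the instance is negative exactly if $\Sigma_p$ admits an attack. A token in $\secret$ is an intruder exactly if none of its lineages contains all $H$ events.

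\textbf{Step 3 (counting).} We claim that when $\tend$ fires for the first time, both $\tin$ and $\tout$ have fired exactly $N$ times and the core is empty.

Suppose that $\tin$ has fired $j$ times and is enabled. Returning the $j$ removed tokens to $p_b$ gives a marking of $G$ that is reachable from $M_s$, marks $p_f$, and has more than $j$ tokens in $p_b$. By Lemma~\ref{mm}, $j<N$. Hence $\tin$ fires at most $N$ times.

Give the tokens in $\seed$, $w_i$, $u_i^\beta$, $v_r^\beta$, $\langle i,q,q'\rangle$, and $\ok$ the weights $4$, $2^{i+2}$, $2^{i+1}$, $2^g$, $2^{i+1}$, and $1$, respectively. A token in a chain of gates has the weight of its destination. The core preserves the total weight, $\tin$ adds $2^{g+2}$, and $\tout$ removes $2^{g+2}$. Thus $\tout$ has fired some $j\le N$ times before the first firing of $\tend$. At that moment, adding $N-j$ tokens to $p_b'$ gives a marking of $G'$ reachable from its copy of $M_f$, since all $N$ tokens could have been supplied at the outset. This marking marks $p_s'$, so $j=N$ by Lemma~\ref{mm}. Consequently, $\tin$ has fired $N$ times and the weight left in the core is zero.

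\textbf{Step 4 (comparing).} Every token in $w_i$ \emph{stores} a binary string of length $2^i$, defined as follows. Transition~\eqref{w1} creates the string $\beta$, and~\eqref{w3} appends the string arriving through $u_i^1$ to the string arriving through $u_i^0$. Transition~\eqref{p1} makes four copies of a string. A firing of~\eqref{p2} starts a \emph{test} of a pair $(z_0,z_1)$, where $z_\beta$ arrives through $v_r^\beta$.

The firings of~\eqref{t1} and~\eqref{t2} that descend from this firing form a binary tree. When all tokens of the test have reached $\ok$, the tree has $2^g$ leaves~\eqref{t2}. From left to right, they spell an accepting computation of $\mathcal A_r$ on some pair $(z_0',z_1')$, the \emph{guess} of the test. Every accepted pair of length $2^g$ can be guessed.

Write a position $0\le j<2^g$ of a string as $j=\sum_{i=1}^g j_i2^{i-1}$. The path from the creation of the bit $z_\beta(j)$ to the start of the test contains exactly the protected events
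\[
a_0^{z_\beta(j)},\ a_1^{j_1},\ \dots,\ a_g^{j_g},\ a_{g+1}^{\beta}\,.
\]
The path from the start of the test through leaf $j'$ to its first ($\beta'=0$) or second ($\beta'=1$) token in $\ok$ contains exactly
\[
a_0^{z'_{\beta'}(j')},\ a_1^{1-j'_1},\ \dots,\ a_g^{1-j'_g},\ a_{g+1}^{1-\beta'}\,.
\]
Any path of the first kind followed by any path of the second kind is a lineage. Conversely, the protected events on any lineage of an $\ok$ token of the test lie on such a concatenation. The two lists together contain all $H$ events if and only if $j=j'$, $\beta=\beta'$, and $z_\beta(j)\ne z'_\beta(j)$. Hence a completed test has an $\ok$ token with a lineage containing all $H$ events if and only if its guess differs from $(z_0,z_1)$.

\textbf{Step 5 (correctness).} Suppose that an $E$-tiling exists. We bring $G$ to $M_f$, fire $\tin$ exactly $N$ times, and store each of the $N$ cells of the tiling in one token of $w_g$. For all $v$ and $r$, we test the cell at $v$ against the cell at $v+\delta_r$ with the correct guess, which $\mathcal A_r$ accepts. Then we fire $\tout$ exactly $N$ times, bring $G'$ to its copy of $M_s$, and fire $\tend$. A lineage of the token in $\secret$ crosses the core at most once. By Step~4, this token is an intruder.

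Conversely, take a trimmed attack. Its last step is the only firing of $\tend$. By Step~3, exactly $N$ tokens pass through $w_g$, all their copies are tested, and all tests are completed. Every lineage of an $\ok$ token extends to a lineage of the intruder, so all guesses are correct by Step~4. Therefore, each of the $N$ stored strings encodes a cell that respects $\theta_0\cdots\theta_{n-1}$. Moreover, for each stored cell $(v,\theta)$ and each $r$, there is a stored cell $(v+\delta_r,\theta')$ with $(\theta,\theta')\in R_r$.

We conclude by a counting argument known from description logics~\cite{Tobies}. The set of stored coordinates is nonempty and closed under adding $\delta_1$ and $\delta_2$, so it is all of $\mathbb Z_E^2$. Since only $N=E^2$ cells are stored, each coordinate pair occurs exactly once. The cells thus form an $E$-tiling.
\end{proof}

The reduction relies on gates that share a label. For automata, unique labels and unit clearances make SPP polynomial~\cite{MaC22}. We now show that they do not help here.

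\begin{theorem}\label{unique}
BC-Indicator-LSPP-U is \coNEE-complete even if the labeling is injective and there is only one secret place.
\end{theorem}
\begin{proof}
We modify the net $\mathcal N$ of the previous proof. All gates with the same label will call one shared transition. Additional events ensure that a token in an attack returns to the gate from which it came.

In a run of $\mathcal N$ that ends with the first firing of $\tend$, the gates fire exactly $\kappa N$ times, where $\kappa=15\cdot2^g-2$. Indeed, by Step~3, the gates of~\eqref{w1}, \eqref{w2}, \eqref{p1}, \eqref{t1}, and~\eqref{t2} fire $2^g$, $2^{g+1}-2$, $4$, $2^{g+2}-4$, and $2^{g+3}$ times per token of $w_g$, respectively.

Number the places and transitions of the core injectively by $\varphi(\cdot)\in\{1,\dots,\Phi-1\}$ so that the numbers increase along arcs. Put $\varphi(\tin)=0$ and $\varphi(\tout)=\Phi$. A \emph{padding} of length $j$ is a chain of $j$ transitions, each moving one token and carrying a fresh protectable label of its own. We construct $\mathcal N'$ as follows.
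\begin{enumerate}
\item Insert a padding of length $H(\varphi(y)-\varphi(x))$ into every arc $(x,y)$ incident to a place of the core. The original arc weight stays on the arc incident to the original transition. Every path from $\tin$ through the core to a node $y$ now contains exactly $H\varphi(y)$ fresh events.
\item For each of the $H$ original protectable events $a$, add one transition $\mathit{pre}_a\to\mathit{post}_a$ labeled by $a$.
\item Replace each gate $e\colon p\to p'$ with label $a$ by
\begin{align*}
\mathit{call}_e&\colon\ p\to\mathit{wait}_e+\mathit{pre}_a,\\
\mathit{ret}_e&\colon\ \mathit{wait}_e+\mathit{post}_a\to p'+\mathit{side}_e,
\end{align*}
which get distinct unprotectable labels. Connect $\mathit{side}_e$ to a common new place $\ok'$ by a padding of length $H(\Phi-\varphi(e))$.
\item Let $\tout$ also consume $\kappa$ tokens from $\ok'$, and set $\ell(\secret)=H\Phi+H$.
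\end{enumerate}
Clearances and costs again equal one, and the budget allows all protectable events. The labeling is injective and the size is polynomial. We show that $\mathcal N'$ has an attack if and only if $\mathcal N$ has one.

If $\mathcal N$ has an attack, take the one built from a tiling in Step~5. We simulate each gate by its call, the shared transition, and its return, in immediate succession. The $\kappa N$ side tokens suffice for the firings of $\tout$. Every lineage contains at most $H\Phi$ fresh events. Its original events all lie on one lineage of an $\ok$ token in the simulated attack, so there are fewer than $H$ of them. This is an attack on $\mathcal N'$.

Conversely, let $\rho$ be a trimmed attack on $\mathcal N'$. Regard the tokens in the padding of an arc as lying in the place of that arc, the tokens in $\mathit{wait}_e$ as lying in the input place of $e$, and $\mathit{ret}_e$ as a firing of $e$. Ignoring the other new parts, we obtain a firing sequence of $\mathcal N$ that marks $\secret$. By Step~3, every place $\mathit{wait}_e$ ends empty, so $\mathit{call}_e$ and $\mathit{ret}_e$ fire equally often. Furthermore, there are $\kappa N$ returns and $N$ firings of $\tout$, so every side token reaches $\tout$. Since calls and returns balance, all places $\mathit{pre}_a$ and $\mathit{post}_a$ end empty. Following the tokens through these places therefore matches the calls bijectively with the returns.

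Suppose that a firing of $\mathit{call}_e$ is matched with a firing of $\mathit{ret}_{e'}$, where $\varphi(e)>\varphi(e')$. Trace consumed tokens backwards from the call to $\tin$, choosing the waiting token at every return. This follows a path of the padded core, and hence meets $H\varphi(e)$ distinct fresh events. Forwards, continue through the shared transition, the matched return, and its side token to $\tout$, and then to the intruder. The resulting lineage has clearance at least
\[
H\varphi(e)+H(\Phi-\varphi(e'))\ge H\Phi+H,
\]
which is impossible. Thus $\varphi(e)\le\varphi(e')$ for all matched pairs. The sums of $\varphi$ over all calls and over all returns are equal, so $e=e'$ for all matched pairs.

We now project $\rho$ to $\mathcal N$ again, this time treating each matched call and return as one firing of their gate, on the token consumed by the call. Suppose that the token in $\secret$ has a lineage with all $H$ original events in this run. We may extend the lineage backwards so that it passes through $\tin$ as well as $\tout$. It then lifts, through the shared transitions, to a lineage of the intruder of $\rho$ with $H\Phi$ fresh and $H$ original events. This is impossible, so the projected run is an attack on $\mathcal N$.
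\end{proof}

\section{Discussion and Conclusion}
Following~\cite{HMV}, we write $\Pi$ for the variant in which Parikh and indicator events may be mixed. Our bounds show that the higher complexity needs both many indicator events and a large requirement.

\begin{corollary}\label{mixed}
BC-$\Pi$-LSPP is \coNEE-complete. It is \ES-complete under either of the following restrictions:
\begin{itemize}
\item the number of indicator events is at most logarithmic in the size of the instance, or
\item the security requirements are bounded by a fixed positive constant.
\end{itemize}
\end{corollary}
\begin{proof}
Lemma~\ref{levels} covers mixed policies, so the proof of Theorem~\ref{upper} applies, and Theorem~\ref{lower} gives hardness. Under either restriction, Lemma~\ref{levels} gives only exponentially many levels, and both parts of the proof of Theorem~\ref{parikh} apply.
\end{proof}

Lineages are also expensive in nets without cycles. For such nets, the indicator problem of~\cite{HMV} is in $\Sigma_2^P$: to refute a policy, one guesses the protected events that may occur and solves the state equation, which characterizes reachability in acyclic nets~\cite{Mur89}.

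\begin{theorem}
For acyclic nets, BC-Indicator-LSPP and BC-Indicator-LSPP-U are \coNE-complete.
\end{theorem}
\begin{proof}
A lineage has at most $|T|$ steps, and a step consumes at most $mV$ tokens. An intruder thus has at most $(mV+1)^{|T|}$ lineages, and a trimmed attack has at most that many steps. Attacks on all policies within the budget can be guessed and verified in exponential time.

For hardness, we repeat the proof of Theorem~\ref{lower} with $E=2^n$ and $N=4^n$. The automata now add modulo $2^n$ and require all higher bits of the coordinates to be zero. We replace $G$ by a place with $N$ tokens, from which $\tin$ consumes one, and $G'$ by the single place $p_b'$, from which $\tend$ consumes $N$ tokens. The net is acyclic, the claim of Step~3 follows from the weights alone, and the rest of the proof is unchanged.
\end{proof}

In summary, counting checks along a lineage leaves the complexity of the Parikh variant unchanged and raises that of the indicator variant to \coNEE. By the time hierarchy theorem, the indicator variant has no exponential-time algorithm, a conclusion that \ES-hardness is not known to give. It has no exponential-space algorithm unless $\ES=\NEE$. Our reductions need many tokens with incomparable histories to pass through the same place, and we leave the exact complexity for safe nets open.

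\end{document}
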